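# How Many Scalars Does Federated Distributionally Robust Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms for compositional optimization (CO) exchange a short embedding alongside the $d$-dimensional model. In distributionally robust optimization (DRO) this embedding is often a single scalar, which is the observation behind FedDRO. In this work, we ask how many scalars are necessary. We consider all algorithms that average client messages and come to rest at their solution, with no restriction on local computation.

For an objective $h+f(g)$ with a convex or concave $f$ of Hessian rank $r\le d$, we show that broadcasting $s\le r$ extra scalars makes the least possible upload exactly $d+r+d(r-s)$. Each withheld scalar therefore costs a whole model vector. We then classify DRO problems with an analytic robust loss. Model averaging alone suffices only for the KL penalty. No nontrivial ambiguity set can be handled with one uploaded scalar. If clients upload fewer than two model vectors, one broadcast scalar suffices only for Cressie–Read balls. Finally, for the $\chi^2$ penalty, computing the gradient to accuracy $\delta$ without a broadcast scalar requires an upload of $\Theta(d\,\delta^{-2/3})$ numbers.

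## 1 Introduction

Compositional optimization concerns objectives of the form
$$\Phi(x)=h(x)+f(g(x)),\qquad x\in\mathbb R^d,\quad g(x)\in\mathbb R^{d_g}. \tag{1}$$
In federated learning, $h$ and $g$ are averages over clients. No client knows the point at which $\nabla f$ should be evaluated, so the local gradients do not average to $\nabla\Phi$.

Khanduri et al. [1] gave an example on which two versions of FedAvg [2] fail for this reason. Their remedy, FedDRO, averages the embedding $g$ and returns it to the clients. This is cheap because their two DRO examples, the KL and $\chi^2$ penalties, are written with $d_g=1$. Their work leaves open whether a different local rule could do without the embedding, and whether other DRO problems have such a short one. There are three difficulties.

**[C1]** A client may compute anything from its data, so a counterexample to one update rule says little about the next.

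**[C2]** The number $d_g$ belongs to a particular reformulation. An algorithm may choose its embedding adaptively, or trade broadcast for upload.

**[C3]** General ambiguity sets have no common finite-dimensional dual from which an answer could be read.

> *How many numbers, besides the model, must any averaging algorithm exchange, and for which DRO problems is the answer zero or one?*

Our contributions are the following.

- We prove a **lower bound for arbitrary local rules and server memory**, which addresses [C1]. In particular, model averaging alone fails on (1) for every smooth non-affine $f$.
- We determine the **exact trade-off between broadcast and upload**, which addresses [C2]. The message format of FedDRO is optimal as soon as $\nabla^2 f$ is nonsingular at one point.
- We **classify the DRO problems** that need the fewest scalars, which addresses [C3]. The divergence is not assumed to be separable. The KL penalty and the Cressie–Read balls emerge from the communication constraint.
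- For the $\chi^2$ penalty, we show that **one broadcast scalar replaces polynomially many model vectors**, and we find the exponent.

**Notations.** We write $\mathbf 1$ for the all-ones vector, $\delta_t$ for a point mass, and $a_+=\max\{a,0\}$. Products and functions of vectors are entrywise. For a probability vector $p$ we write $\mathbb E v=\mathbb E_p v=\sum_i p_iv_i$. As in [1], a point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|^2\le\epsilon$.

## 2 Problem

An *instance* is a finite list of clients $c_1,\dots,c_K$ with positive real weights $\pi_k$ that sum to one. In problem (1), the function $f$ is fixed and public, $c_k=(h_k,g_k)$, and
$$h=\sum_k\pi_kh_k,\qquad g=\sum_k\pi_kg_k.$$

### 2.1 Examples: DRO problems

In DRO, each client holds finitely many loss functions $\ell(\cdot\,;\zeta)$. Let $P_x$ be the $\pi$-mixture of the clients' empirical laws of $\ell(x;\zeta)$. The objective is $\Phi(x)=\rho(P_x)$, where for $P=\sum_ip_i\delta_{t_i}$ the robust loss is
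$$\rho(P)=\max\{\mathbb E[wt]-D(w):\ w\ge0,\ \mathbb Ew=1\}. \tag{2}$$
Here $D\ge0$ is convex, depends only on the law of $w$, and vanishes at $w=\mathbf 1$. We speak of an *ambiguity set* when $D$ takes only the values $0$ and $\infty$. In that case $\rho$ is positively homogeneous in $t$.

**Penalties and balls.** Let $\phi$ be $C^\infty$ on $(0,\infty)$, with $\phi''>0$, $\phi(1)=\phi'(1)=0$, $\phi'(\infty)=\infty$, and $\phi(0)=\phi(0+)$. The *$\phi$-penalty* is $D=\lambda\,\mathbb E\phi(w)$ with $\lambda>0$. The *$\phi$-ball* is the set $\{\mathbb E\phi(w)\le\varrho\}$ with $\varrho>0$.

**The Cressie–Read family.** For $b\in\mathbb R$, define $\phi_b$ by $\phi_b(1)=0$ and $\phi_b'(w)=(w^b-1)/b$, read as $\log w$ when $b=0$. The value $b=0$ gives KL and $b=1$ gives $\chi^2$. The growth condition above holds for $b\ge0$.

**The Gini set.** This is the spectral ambiguity set given by $\sum_{i\in S}p_iw_i\le1-(1-\sum_{i\in S}p_i)^2$ for all $S$. We smooth it with a $\chi^2$ penalty, as is common for spectral sets [9].

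**Related work.** Work on federated CO and DRO bounds rounds and samples for a chosen message format [1, 3, 4, 5]. The known dual forms of DRO [6, 7, 8] supply short formats. To our knowledge, none of these formats was known to be necessary. Table 1 summarizes our answers, and Appendix A discusses the ideas we borrow.

**Table 1.** Least upload $n$, and least number $s$ of broadcast scalars among schemes with $n<2d$. We take $d\ge3$, and $d>r$ in the first row.

| Objective | $s$ | $n$ |
|---|---|---|
| $h+f(g)$, with $f$ convex or concave of Hessian rank $r$ | $r$ | $d+r$ |
| KL penalty | $0$ | $d$ |
| Every other $\phi$-penalty, including $\chi^2$ | $1$ | $d+1$ |
| Cressie–Read balls with $b\ge0$, including KL and $\chi^2$ | $1$ | $d+2$ |
| Every other $\phi$-ball | $2$ | $d+2$ |
| Gini set with a $\chi^2$ penalty | none suffices | none suffices |

## 3 Preliminaries

In this section, we define the algorithms under study and state the assumptions.

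**Definition 3.1 (Averaging scheme).** An *$(s,n)$-scheme* keeps a server state $\sigma$ in an arbitrary set. A round has three steps.

1. The server broadcasts a model $x(\sigma)\in\mathbb R^d$ and a vector $\theta(\sigma)\in\Theta\subseteq\mathbb R^s$.
2. Client $c$ uploads $M(x,\theta;c)\in\mathbb R^n$.
3. The server moves to $U\big(\sigma,\sum_k\pi_kM(x,\theta;c_k)\big)$.

The maps $M$ and $U$ are arbitrary. A *rest state* is a state that the round leaves unchanged.

**Definition 3.2 (Correctness).** A scheme is *$\epsilon$-correct* if, on every instance, every rest state has an $\epsilon$-stationary model, and a rest state exists whenever $\Phi$ has a stationary point. It is *exact* if it is $0$-correct.

**Definition 3.3 (Tameness).** A map is *tame* if its domain is a countable union of sets on each of which it is Lipschitz. A scheme is tame if $\theta\mapsto M(x,\theta;c)$ is tame for all $x$ and $c$.

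The upload may be the result of any number of local steps or of an exact local solve. The state may contain momentum or preconditioners. Correctness is a minimal form of convergence: a continuous scheme is $\epsilon$-correct if its state converges, from every initialization, to one with an $\epsilon$-stationary model. Tameness admits all piecewise smooth rules, and it excludes space-filling curves that pack several scalars into one.

**Assumption 1 (CO).** The function $f$ is $C^2$, $B_f$-Lipschitz and $L_f$-smooth. Each $h_k$ is $L_h$-smooth, and each $g_k$ is $B_g$-Lipschitz and $L_g$-smooth, with constants that may depend on the instance.

Then $\Phi$ is $L_\Phi$-smooth with $L_\Phi=L_h+B_fL_g+B_g^2L_f$ [1, Lemma 3.1].

For DRO, put $R_N(t,p)=\rho(\sum_{i\le N}p_i\delta_{t_i})$, where $p$ lies in the open simplex and ties among the $t_i$ are allowed. By (2), $R_N$ is convex in $t$, is at least $\mathbb Et$, and satisfies $R_N(t+c\mathbf 1,p)=R_N(t,p)+c$.

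**Assumption 2 (Smooth robust loss).** There is a nonempty set $\mathcal O$ of laws with the following property. For each $N$, the set $\Omega_N=\{(t,p):\sum_ip_i\delta_{t_i}\in\mathcal O\}$ is open, $R_N$ is $C^\infty$ on it, and the worst-case weights $w_i=p_i^{-1}\partial R_N/\partial t_i$ are positive there.

**Assumption 3 (Analyticity).** Each $R_N$ is real analytic on $\Omega_N$, and $\Omega_N$ is connected for all large $N$.

Under Assumption 2, both clauses of Definition 3.2 refer only to models with $P_x\in\mathcal O$.

Every $\phi$-penalty and $\phi$-ball satisfies Assumption 2 on the laws whose weights, and multiplier in the case of a ball, are positive (Appendix F). Assumption 3 is used only in Theorem 5.1. It holds, for example, for analytic $\phi$-penalties with $\phi'(0+)=-\infty$, on all laws. It also holds for analytic $\phi$-balls with $\phi(0+)=\infty$, away from point masses, and for averages of such robust losses.

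The lower bounds use the following instances.

**Definition 3.4 (Test family).** A *test family* is a fixed list of clients whose weights depend affinely on a parameter $(u,J)$ near $(u_0,0)$. Here $u$ lies in a finite-dimensional affine space and $J\in\mathbb R^{d\times m}$. We require that each objective $\Phi_{u,J}$ is $\frac12$-strongly convex, that $\nabla\Phi_{u,J}(x)$ is continuous in $(u,J,x)$ near $(u_0,0,0)$, and that
$$\nabla\Phi_{u,J}(0)=J\,w(u) \tag{3}$$
for a $C^1$ map $w$ with $w(u_0)\ne0$.

The *rank* of the family is $r=\operatorname{rank}[\,w(u_0),\,Dw(u_0)\,]-1$. Its *flat rank* $r^\flat$ is the least codimension of an affine subspace through $u_0$ on which $w$ stays parallel to $w(u_0)$ near $u_0$.

**Lemma 3.1.** *Under Assumption 1, for every $u_0$, problem (1) has a test family of rank $\operatorname{rank}\nabla^2f(u_0)$. Under Assumption 2, every $(t,p^0)\in\Omega_N$ with distinct $t_i$ gives a test family in which $u=p$, $u_0=p^0$, and $w(u)$ is the vector of worst-case weights.*

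We write $r(\rho)$ for the supremum of the ranks of these DRO families.

## 4 Averaging schemes for federated CO

We first give the negative result and then an algorithm that matches it.

### 4.1 A lower bound for all local rules

**Theorem 4.1 (Lower bound).** *Suppose the problem has a test family of rank $r$ and flat rank $r^\flat$.*

1. *There is an $\epsilon_0>0$, depending only on the family, such that every $\epsilon_0$-correct $(s,n)$-scheme satisfies*
$$n\ge d+\max\{r,\ \min\{r^\flat,d\}\}.$$
2. *Every exact tame $(s,n)$-scheme with $s<d$ satisfies*
$$n\ge d+r+d(r-s).$$

Part 1 needs no regularity of the scheme and allows any broadcast. Since $\epsilon_0$ does not depend on the scheme, tuning step sizes or local updates cannot remove the error. The hard instances for (1) have affine $g_k$ and quadratic $h_k$ with a common Hessian, so they satisfy all assumptions of [1].

*Remark 1.* If a round consists of several exchanges, part 1 bounds the total number of reals averaged in it. Its proof uses only the fact that, once the server's messages are fixed, each upload is a function of the client.

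### 4.2 A matching algorithm

Let $r=\max_y\operatorname{rank}\nabla^2f(y)$. Suppose that $f$ is convex, or concave, or has $r=d_g$. After projecting $g$ and moving a linear function of $g$ into $h$, we may assume $d_g=r$ (Appendix D). Algorithm 1 applies $s$ terms of the chain rule at the clients and the other $r-s$ at the server.

**Algorithm 1 (Split chain rule, $0\le s\le r$).** In round $t$:

1. The server broadcasts $x^t$ and $\theta^t\in\mathbb R^s$.
2. Client $k$ evaluates at $x^t$ and uploads
$$g_k,\qquad a_k=\nabla h_k+\sum_{j\le s}\theta^t_j\nabla g_{k,j},\qquad \nabla g_{k,j}\quad(j>s).$$
3. With bars denoting averages, the server sets
$$x^{t+1}=x^t-\eta\Big(\bar a+\sum_{j>s}\partial_jf(\bar g)\,\overline{\nabla g_j}\Big),\qquad \theta^{t+1}=(\partial_jf(\bar g))_{j\le s}.$$

**Theorem 4.2 (Convergence).** *Under Assumption 1, Algorithm 1 is exact and tame. With $\eta=1/(2L_\Phi)$ it satisfies*
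$$\frac1T\sum_{t<T}\|\nabla\Phi(x^t)\|^2\le\frac{4L_\Phi\big(\Phi(x^0)-\inf\Phi\big)+B_g^2\|\theta^0-\theta^1\|^2}{T}.$$

Lemma 3.1 and the two theorems give the trade-off exactly.

**Corollary 1 (Broadcast versus upload).** *Let $f$ be as above and $d\ge r$. The least upload of an exact tame scheme with $s$ broadcast scalars is*
$$n=d+r+d\,(r-s)_+.$$

At $s=r$ we obtain the message sizes of FedDRO. At $s=0$ nothing improves on uploading the entire Jacobian.

## 5 Main result: Classification of DRO problems

We now identify the robust losses for which the shortest messages suffice.

**Theorem 5.1 (Classification).** *Let $d\ge3$. Suppose Assumptions 2 and 3 hold and the worst-case weights are not identically one on $\mathcal O$.*

1. *Suppose there are $\epsilon$-correct schemes with $n=d$ for every $\epsilon>0$, or there is an exact tame scheme with $s=0$ and $n<2d$. Then, for some $\lambda>0$, the weights on $\mathcal O$ are those of the KL penalty: $w_i\propto e^{t_i/\lambda}$.*
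2. *If $\rho$ comes from an ambiguity set, then for all small $\epsilon$ every $\epsilon$-correct scheme has $n\ge d+2$.*
3. *If $\rho$ comes from an ambiguity set and has an exact tame scheme with $s\le1$ and $n<2d$, then on $\mathcal O$ it equals the robust loss of a ball $\{\mathbb E\phi_b(w)\le\varrho\}$, for some $b\in\mathbb R$ and $\varrho>0$.*

Part 2 shows that a scalar embedding is never enough in this class once the adversary is constrained instead of penalized.

The proof of part 3 has two stages. A short broadcast forces the Jacobian of the log-weights to be diagonal plus low rank. Invariance under shifting and scaling the losses then gives a differential system whose only solutions are powers and exponentials.

For the examples of Section 2.1, analyticity is unnecessary and the bounds are attained.

**Theorem 5.2 (Standard divergences).** *For $d\ge3$, the DRO rows of Table 1 give the least $n$, and the least $s$ subject to $n<2d$, among exact tame schemes. In each finite row a single scheme attains both values, and the lower bound on $n$ also holds for $\epsilon$-correct schemes with small $\epsilon$.*

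The $\chi^2$ penalty has a reformulation with $d_g=1$, namely the mean plus $1/(2\lambda)$ times the variance, only while the constraints $w\ge0$ are inactive. The scheme of Theorem 5.2, with $(s,n)=(1,d+1)$, remains exact when they are active. The next result measures what its broadcast scalar is worth.

**Theorem 5.3 (The $\chi^2$ penalty without feedback).** *Consider the $\chi^2$ penalty with $\lambda\in(0,1/4]$, on all laws.*

1. *No $(0,n)$-scheme is exact, for any $n$.*
2. *Fix a model $x$ and consider instances whose losses at $x$ lie in $[0,1]$, with partial derivatives in $[-1,1]$. Let $n(\delta)$ be the least length of an upload $M(c)$ whose average determines every coordinate of $\nabla\Phi(x)$ within $\delta$. For $\delta\le10^{-2}$,*
$$n(\delta)=\Theta\big(d\,\delta^{-2/3}\big),$$
*with constants depending only on $\lambda$.*

## 6 Conclusion and limitations

We determined the message sizes that averaging algorithms need for CO and for the standard DRO problems. The shortest formats characterize the KL penalty and the Cressie–Read balls.

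Our bounds concern deterministic schemes that come to rest and that work for all client weights. A scheme that cycles forever can spread one message over several rounds, in which case Remark 1 bounds the total per cycle. The broadcast bounds require exactness, since an approximate method could hide a scalar in the low-order digits of the model. For the same reason, part 2 of Theorem 5.3 fixes the model.

Theorem 5.1 does not cover nonsmooth sets such as CVaR. Classifying those remains open.

# Appendix

## A Related work

**Fixed points of federated methods.** Pathak and Wainwright [10] showed that FedAvg and FedProx can have incorrect fixed points on ordinary objectives. Theorem 4.1 of [1] gives a failure caused by the composition. Both results concern specific update rules.

**Message spaces and elicitation.** Measuring a decentralized procedure by the dimension of its equilibrium messages is an idea of Hurwicz and of Mount and Reiter [11, 12]. Our starting observation is that $n$ averages are constant on affine subspaces of codimension $n$. It also underlies lower bounds on elicitation and identification complexity [13, 14], where it is applied to statistics such as the value of a risk measure. We apply it to the bilinear stationarity condition (3), which separates broadcast from upload.

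**Characterizations.** Part 1 of Theorem 5.1 is a relative of Nagumo's characterization of exponential means [15]. Power and exponential functions also characterize portfolio separation among expected utilities [16], through the same condition of affine risk tolerance that appears in Appendix E. Those results begin with a separable criterion, whereas Theorem 5.1 derives separability.

**Upper bounds.** The schemes in Appendix F are the optimality conditions of known dual forms [6, 7, 8]. The approximation rate $N^{-3/2}$ in Appendix G belongs to the classical theory of Sobolev widths, due to Gluskin, Kashin and Maiorov; see [17]. We include a short construction using the matrices of [18].

## B Useful lemmas

**Lemma B.1.** *Let $B(\theta)$ and $c(\theta)$ be a tame matrix and a tame vector on $\Theta\subseteq\mathbb R^s$. Then $\Theta$ splits into finitely many parts, on each of which $\ker B(\theta)$ has a tame basis. If every set $\{y:B(\theta)y=c(\theta)\}$ has dimension at most $e$, their union has Hausdorff dimension at most $s+e$.*

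*Proof.* Split $\Theta$ according to the rank of $B$ and the position of a nonzero minor of that size. On each part, Cramer's rule gives a tame basis of the kernel. It also expresses every solution as a tame function of $\theta$ and at most $e$ free coordinates. Lipschitz maps and countable unions do not increase Hausdorff dimension. ∎

**Lemma B.2.** *Under Assumption 2, the weight $w_i$ depends only on $t_i$ and the law $P$.*

*Proof.* Let $\tau$ be an atom of $P$. For $m$ up to its mass, put
$$a(m)=\tfrac{d}{de}\,\rho\big(P+m(\delta_{\tau+e}-\delta_\tau)\big)\big|_{e=0}.$$
Splitting the atom and applying the chain rule gives $a(m+m')=a(m)+a(m')$. The function $a$ is continuous in the interior of its domain, so it is linear. Every piece of the atom therefore has the same weight $a(m)/m$. ∎

Put $z=\log w$. Split atom $i$ into two equal halves at positions $t_i,t_i'$, and let $\tilde z_i$ be the log-weight of the first half. Define
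$$\kappa_i=(\partial_{t_i}-\partial_{t_i'})\,\tilde z_i\ \big|_{t_i'=t_i}.$$
The vector $\kappa$ is smooth on $\Omega_N$, and analytic under Assumption 3.

**Lemma B.3 (Diagonal plus low rank).** *Under Assumption 2, at each $(t,p)\in\Omega_N$ with distinct $t_i$ there is a subspace $V\subseteq\mathbb R^N$ of dimension at most $r(\rho)+1$ that contains*
$$\mathbf 1,\qquad \text{all } p\text{-derivatives of } z,\qquad \partial_{t_i}z-\kappa_ie_i\quad(i\le N).$$
*Moreover $\kappa\in V$. For an ambiguity set, $t\kappa\in V$ as well.*

*Proof.* For $0<m_i<p_i$ and small $\varepsilon\in\mathbb R^N$, consider the law
$$\sum_i\big[(p_i-m_i)\delta_{t_i}+m_i\delta_{t_i+\varepsilon_i}\big].$$
Let $Y(\varepsilon,m,p)$ be the vector of its log-weights at $t_1,\dots,t_N$.

By Lemma B.2, each coordinate of $Y$ is a function of the law. The additivity argument of that lemma therefore gives $\partial_{\varepsilon_i}Y|_{\varepsilon=0}=m_iA_i$, with $A_i\in\mathbb R^N$ independent of $m$. For coordinates $j\ne i$, additivity extends this identity to $m_i=p_i$. For coordinate $i$ we use the definition of $\kappa_i$. Together these give
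$$\partial_{t_i}z-\kappa_ie_i=p_iA_i.$$

When all $\varepsilon_i$ are small and nonzero, the law has $2N$ distinct atoms and belongs to $\mathcal O$. Changing $p$ or $m$ changes only its masses. Hence $\mathbf 1$, the $p$-derivatives of $Y$, and the vectors $\varepsilon_i^{-1}\partial_{m_i}Y$ span at most $r(\rho)+1$ dimensions.

Since $\partial_{m_i}Y=0$ whenever $\varepsilon_i=0$, we have $\varepsilon_i^{-1}\partial_{m_i}Y\to A_i$ as $\varepsilon\to0$. Rank cannot increase in a limit, which proves the first claim.

Shift invariance gives $\sum_i\partial_{t_i}z=0$, so $\kappa\in V$. Homogeneity gives $\sum_it_i\partial_{t_i}z=0$, so $t\kappa\in V$. ∎

**Lemma B.4.** *Suppose that in a DRO test family $\mathbb E_p\phi_b(w(p))$ is constant, and that $v=w(p^0)$ has at least three distinct entries. Then $r^\flat\ge2$.*

*Proof.* Up to a nonzero factor and an affine term, $\phi_b$ equals $\chi(v)=v^{1+b}$, or $v\log v$ if $b=0$, or $\log v$ if $b=-1$. If $w(p)$ is parallel to $v$, then $w(p)=v/y$ with $y=\mathbb E_pv$. Thus $\mathbb E_p\chi(v/y)$ equals a constant $C$. In the three cases this reads
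$$\mathbb E_p\chi(v)=Cy^{1+b}\ \ (C>0),\qquad \mathbb E_p\chi(v)=Cy+y\log y,\qquad \mathbb E_p\chi(v)=C+\log y.$$
The left side is linear in $p$, and the right side is strictly convex or strictly concave in $y$. On any segment of such $p$, both $\mathbb E_pv$ and $\mathbb E_p\chi(v)$ are therefore constant. The vectors $\mathbf 1,v,\chi(v)$ are independent, so these are two independent conditions. ∎

## C Proofs of Lemma 3.1 and Theorem 4.1

**Proof of Lemma 3.1.** For (1), associate with $(u,J)$, where $J=[a,B]$, the client
$$h(x)=a^\top x+\tfrac12\|x\|^2,\qquad g(x)=u+B^\top x.$$
Take the clients at the vertices of a small simplex around $(u_0,0)$, with barycentric weights. Then (3) holds with $w(u)=(1,\nabla f(u))$. The objective is $\frac12$-strongly convex when $L_f\|B\|^2\le\frac12$.

For DRO, take one client for each $i\le N$, each $j\le d$ and each sign. It holds the single loss $t_i\pm x_j+\frac12\|x\|^2$ and has weight $p_i/(2d)\pm J_{ji}/2$. Convexity and shift invariance of $R_N$ make $\Phi$ $1$-strongly convex. Near $(p^0,0,0)$ the loss law lies in $\mathcal O$, and Lemma B.2 gives (3). ∎

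On a test family, for each fixed broadcast, the averaged upload is an affine function of $(u,J)$. Let $A(x,\theta)$ be its linear part. Its kernel has codimension at most $n$. **A rest state remains a rest state when $(u,J)$ moves along this kernel.**

**Proof of Theorem 4.1, part 1.** Write $w_0=w(u_0)$ and let $n_*$ be the claimed bound.

*Claim.* If $\dot J\,w(u_0+\dot u)=0$ for all small $(\dot u,\dot J)$ in a subspace $W$, then $\operatorname{codim}W\ge n_*$.

Expanding along rays gives $\dot Jw_0=0$ and $\dot J\,Dw(u_0)\dot u=0$ on $W$. The first equation defines a subspace $H$ of codimension $d$. Choose directions $\dot u_1,\dots,\dot u_r$ and row vectors $\xi_1,\dots,\xi_r$ such that
$$\xi_iw_0=0,\qquad \xi_iDw(u_0)\dot u_j=\mathbb 1\{i=j\}.$$
The quadratic form $e_1^\top\dot J\,Dw(u_0)\dot u$ is positive definite on the span of the vectors $(\dot u_i,e_1\xi_i)\in H$. It vanishes on $W$. Hence $\operatorname{codim}W\ge d+r$.

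Next let $W_u$ be the projection of $W$ to the $u$-coordinates, and let $W_J=\{\dot J:(0,\dot J)\in W\}$. Their codimensions add up to that of $W$. Subtracting the hypothesis at two points with the same $\dot u$ shows that $W_J$ annihilates $w(u_0+\dot u)$ for all small $\dot u\in W_u$.

If these vectors are all parallel to $w_0$, then $\operatorname{codim}W\ge r^\flat+d$. Otherwise $\operatorname{codim}W_J\ge2d$. This proves the claim.

Fix a small closed ball $\mathcal B$ of perturbations. By the claim,
$$W\mapsto\max_{(\dot u,\dot J)\in W\cap\mathcal B}\|\dot Jw(u_0+\dot u)\|$$
is positive on the Grassmannian of subspaces of codimension $n_*-1$. It is continuous, so it is at least some $\gamma>0$.

By uniform continuity, choose $\epsilon_0\in(0,\gamma^2/4)$ such that $\|\nabla\Phi_{u,J}(x)-\nabla\Phi_{u,J}(0)\|\le\gamma/2$ for all perturbations in $\mathcal B$ and all $\|x\|\le2\sqrt{\epsilon_0}$. For DRO, we take $\mathcal B$ and $\epsilon_0$ small enough that all these loss laws lie in $\mathcal O$.

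An $\epsilon_0$-correct scheme has a rest state on the instance $(u_0,0)$. By strong convexity, its model satisfies $\|x\|\le2\sqrt{\epsilon_0}$. If $n<n_*$, then $\ker A(x,\theta)$ contains a subspace of codimension $n_*-1$. The same state therefore rests on an instance with $\|\nabla\Phi(x)\|\ge\gamma/2>\sqrt{\epsilon_0}$, a contradiction. ∎

**Proof of Theorem 4.1, part 2.** By part 1 we may assume $s<r$. Restrict $u$ to a small piece of an $r$-dimensional affine subspace on which $[w(u),Dw(u)]$ has full column rank.

Suppose $Jw(u)=0$. Then $0$ is the only stationary point, so there is a rest state with model $0$ and some broadcast $\theta$. Write $A(\theta)=A(0,\theta)$. Exactness along its kernel gives, after differentiation,
$$\dot Jw(u)+J\,Dw(u)\dot u=0\qquad\text{for all }(\dot u,\dot J)\in\ker A(\theta). \tag{4}$$
Call $\theta$ *good* if $\dot u=0$ throughout $\ker A(\theta)$.

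*Every $u$ has a rest state with a good $\theta$, for some $J$.* Fix $u$. The matrices with $Jw(u)=0$ form a space of dimension $d(m-1)$. By Lemma B.1, the values of $\theta$ that are not good split into finitely many parts, each carrying a tame kernel vector with $\dot u\ne0$.

For such a vector, $w(u)$ and $Dw(u)\dot u$ are independent. Equation (4) then confines $J$ to an affine space of dimension $d(m-2)$. By Lemma B.1, the union of these spaces has dimension at most $s+d(m-2)<d(m-1)$. So some small $J$ with $Jw(u)=0$ lies outside the union, and its rest state has a good $\theta$.

*Counting dimensions.* For good $\theta$, let
$$E_\theta=\{v\in\mathbb R^m:\ \dot Jv=0\ \text{ for all }(0,\dot J)\in\ker A(\theta)\}.$$
The kernel satisfies $r$ independent conditions on $\dot u$ and $d\dim E_\theta$ on $\dot J$. Hence $\dim E_\theta\le(n-r)/d$.

By (4), the spaces $E_\theta$ cover the cone $\{cw(u):c>0\}$, which has dimension $r+1$. Lemma B.1 gives $r+1\le s+(n-r)/d$, as required. ∎

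## D Proof of Theorem 4.2

**Reduction to $d_g=r$.** Let $f$ be convex; the concave case follows by changing sign. Let $c+S$ be the affine hull of the range of $\nabla f$, and let $B$ have orthonormal rows spanning $S$. Then $f(y)=c^\top y+\tilde f(By)$ for a $C^2$ function $\tilde f$.

The range of $\nabla f$ lies between the convex set $\operatorname{dom}f^*$ and its relative interior [19, Theorems 23.4 and 23.5]. So $\nabla\tilde f$ is a $C^1$ self-map of $\mathbb R^{\dim S}$ whose range has interior. By Sard's theorem it has a regular point, and thus $\dim S=r$. Replace $(h_k,g_k,f)$ by $(h_k+c^\top g_k,Bg_k,\tilde f)$. This leaves $\Phi$ unchanged and does not increase $B_g$ or $L_f$.

**Exactness.** The state $(x,\theta)$ rests exactly when $\theta_j=\partial_jf(g(x))$ for $j\le s$ and $\nabla\Phi(x)=0$. The upload is affine in $\theta$, hence tame.

**Rate.** Write $x^{t+1}=x^t-\eta v^t$ and $e^t=v^t-\nabla\Phi(x^t)$. Then $\|e^t\|\le B_g\|\theta^t-\theta^{t+1}\|$. For $t\ge1$ this is at most $B_g^2L_f\eta\|v^{t-1}\|\le\|v^{t-1}\|/2$. Smoothness gives
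$$\Phi(x^{t+1})\le\Phi(x^t)-\tfrac\eta2\|\nabla\Phi(x^t)\|^2-\tfrac\eta4\|v^t\|^2+\tfrac\eta2\|e^t\|^2.$$
Sum over $t$. The errors with $t\ge1$ are absorbed by the terms $-\frac\eta4\|v^{t-1}\|^2$, and the bound follows. ∎

## E Proof of Theorem 5.1

Each $\Omega_N$ is invariant under permuting the atoms, and $z$ and $\kappa$ are permuted accordingly. Identities proved for distinct $t_i$ extend to ties by continuity. In this appendix $\mathrm d$ is the exterior derivative in $(t,p)$.

**Part 1.** By Theorem 4.1, either hypothesis forces $r(\rho)=0$. Take $N\ge3$ with $\Omega_N$ connected. Lemma B.3 gives $V=\mathbb R\mathbf 1$. So all $\kappa_i$ equal a single function $\kappa_*$, and
$$\mathrm d(z_i-z_j)=\kappa_*\,\mathrm d(t_i-t_j).$$
Differentiating gives $\mathrm d\kappa_*\wedge \mathrm d(t_1-t_2)=\mathrm d\kappa_*\wedge \mathrm d(t_1-t_3)=0$. Hence $\kappa_*$ is constant.

The function $z_i-z_j-\kappa_*(t_i-t_j)$ is then constant. It changes sign when atoms $i$ and $j$ are exchanged, so it is zero. Thus $w_i\propto e^{\kappa_*t_i}$.

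Splitting atoms shows that $\kappa_*$ does not depend on $N$. Convexity gives $\kappa_*\ge0$, and nontriviality gives $\kappa_*>0$.

**Parts 2 and 3.** We prove the following statement.

> If $\rho$ comes from an ambiguity set and $r(\rho)\le1$, then on $\mathcal O$ it is the robust loss of a Cressie–Read ball of positive radius.

Part 3 follows because Theorem 4.1 forces $r(\rho)\le1$ under its hypothesis. For part 2, either some test family has rank at least $2$, or the statement and Lemma B.4 give one of flat rank at least $2$. Theorem 4.1 applies in both cases.

Take $N\ge5$ so large that $\Omega_{N-1}$ and $\Omega_N$ are connected and $w\not\equiv\mathbf 1$ on $\Omega_{N-1}$. The hypersurface $H=\Omega_N\cap\{t_1=t_2\}$ is a copy of $\Omega_{N-1}\times(0,1)$, so it is connected.

*Step 1: $\kappa$ is not identically zero.* Suppose it is. Then all derivatives of $z$ lie in $V$, which has dimension at most one modulo $\mathbf 1$. Put $F=z_1-z_2$ and let $G=z_i-z_j$ be any other difference. It follows that $\mathrm dF\wedge \mathrm dG=0$.

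The function $F$ vanishes on $H$ by Lemma B.2. It is not identically zero, by symmetry and the choice of $N$. By analyticity, $F=(t_1-t_2)^kF_0$ near $H$, where $k\ge1$ and $F_0\ne0$ on a dense subset of $H$.

Divide $\mathrm dF\wedge \mathrm dG=0$ by $(t_1-t_2)^{k-1}$ and evaluate on $H$. This gives $\mathrm d(t_1-t_2)\wedge \mathrm dG=0$, so $G$ is constant on $H$. All differences of log-weights are therefore constant on $\Omega_{N-1}$. By symmetry they vanish, a contradiction.

*Step 2: a differential system.* By Step 1, symmetry and analyticity, there is a ball in $\Omega_N$ on which the $t_j$ are distinct and all $\kappa_j\ne0$. There $\kappa$ and $t\kappa$ are independent, so they span $V$.

Since $\mathbf 1\in V$, there are analytic functions $a,b$ with
$$1/\kappa_j=a+bt_j=:T_j.$$
By Lemma B.3, there are also analytic one-forms $\alpha,\beta$ such that
$$T_j\,\mathrm dz_j=\mathrm dt_j+\alpha+t_j\beta\qquad(j\le N). \tag{5}$$
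Differentiate (5), multiply by $T_j$, and substitute (5) back. The result is
$$\mathrm dt_j\wedge\gamma(t_j)=\Xi(t_j), \tag{6}$$
where
$$\gamma(\tau)=b\alpha-a\beta-\mathrm da-\tau\,\mathrm db,$$
$$\Xi(\tau)=(a+b\tau)(\mathrm d\alpha+\tau\,\mathrm d\beta)-(\mathrm da+\tau\,\mathrm db)\wedge(\alpha+\tau\beta).$$

Evaluate (6) on any pair of coordinate vectors. Its left side vanishes for at least $N-2\ge3$ indices $j$. Its right side is a polynomial of degree at most two in $t_j$. Hence $\Xi\equiv0$.

Now (6) says that $\gamma(t_j)$ vanishes on every coordinate vector other than $\partial_{t_j}$. Since $\gamma$ is affine in $\tau$, we get $\gamma\equiv0$. That is,
$$b\ \text{is constant},\qquad \mathrm da=b\alpha-a\beta. \tag{7}$$

*Step 3: integration.* If $b\ne0$, then (5) and (7) give $\mathrm dT_j/T_j-b\,\mathrm dz_j=-\beta$ for every $j$. So there are nonzero constants $c_j$ with
$$(c_jw_j^b)_j\in\operatorname{span}(\mathbf 1,t).$$
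If $b=0$, they give $\mathrm dz_j-\mathrm d(t_j/a)=\alpha/a$ for every $j$. So there are constants $c_j$ with $(z_j+c_j)_j\in\operatorname{span}(\mathbf 1,t)$.

In either case the relation says that certain $3\times3$ minors vanish. By analyticity it holds throughout $\Omega_N$, wherever $t$ is not constant.

By symmetry it also holds with $c_i$ and $c_j$ exchanged. At a point with distinct atoms, the difference of the two vectors is affine in $t$ and vanishes at $N-2$ atoms. Hence it is zero, and $c_i=c_j$. We conclude that
$$\phi_b'(w_j)=A+Bt_j\qquad(j\le N) \tag{8}$$
for some functions $A,B$ of $(t,p)$.

*Step 4: the radius is constant.* Put $\varrho(t,p)=\mathbb E\phi_b(w)$. Shift invariance gives $\mathbb Ew=1$, and Euler's identity gives $R_N=\mathbb E[wt]$. Differentiating these in $t_i$ yields
$$\mathbb E[\partial_{t_i}w]=\mathbb E[t\,\partial_{t_i}w]=0.$$
By (8), $\partial_{t_i}\varrho=0$.

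The function $(\partial_{p_1}-\partial_{p_2})\varrho$ is thus locally independent of $t$. It vanishes on $H$, because $\varrho$ depends only on the law. So it vanishes near $H$, and by analyticity everywhere. By symmetry $\varrho$ is constant. It is positive because $w\not\equiv\mathbf 1$, and in particular neither $w$ nor $t$ is ever a constant vector.

Hence $B\ne0$ in (8). The covariance $\mathbb E[wt]-\mathbb Et=R_N-\mathbb Et\ge0$ has the sign of $B$, so $B>0$. Equation (8), together with $\mathbb Ew=1$ and $\mathbb E\phi_b(w)=\varrho$, is then the KKT system for maximizing $\mathbb E[wt]$ over the $\phi_b$-ball of radius $\varrho$. So $R_N$ is the robust loss of that ball.

Finally, splitting atoms embeds $\Omega_N$ in $\Omega_{N+1}$, and the relation $1/\kappa_j=a+bt_j$ determines $b$. Hence $(b,\varrho)$ is the same for all large $N$. ∎

## F Proof of Theorem 5.2

Let $\psi$ be the inverse of $\phi'$, extended by zero to the left of its domain. The optimality conditions for (2) are $w=\psi(A+Bt)$ and $\mathbb Ew=1$. For a penalty $B=1/\lambda$. For a ball with positive multiplier, $B>0$ and $\mathbb E\phi(w)=\varrho$.

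Let $\mathcal O$ consist of the laws for which these conditions have a solution with $w>0$. For a penalty, the derivative of the equation in $A$ is $\mathbb E\psi'>0$. For a ball, the Jacobian determinant in $(A,B)$ is $B$ times the Gram determinant of $\mathbf 1$ and $t$ under the weights $p\psi'$. This is positive because $t$ is not constant. The implicit function theorem gives Assumption 2.

**Upper bounds.** Clients upload local means of the quantities listed below. The server uses any update that rests exactly when the stated conditions hold.

- *KL penalty.* Upload $e^{\ell/\lambda}\nabla\ell$. Its average is a positive multiple of $\nabla\Phi$. Rest when it vanishes.
- *$\phi$-penalty.* Broadcast $A$, put $w=\psi(A+\ell/\lambda)$, and upload $w\nabla\ell$ and $w-1$. Rest when both averages vanish.
- *$\phi$-ball.* Broadcast $A$ and $B>0$, put $w=\psi(A+B\ell)$, and upload $w\nabla\ell$, $w-1$ and $\phi(w)-\varrho$. Rest when all three averages vanish.
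- *Cressie–Read ball.* Broadcast $\theta$. Put $v=(\ell-\theta)_+^{1/b}$ if $b>0$, and $v=e^{\theta\ell}$ with $\theta>0$ if $b=0$. Upload $v\nabla\ell$, $v$ and $\phi_b(v)$. The last two averages determine $\mathbb E\phi_b(v/\mathbb Ev)$. Rest when $\mathbb Ev>0$, this number equals $\varrho$, and $\mathbb E[v\nabla\ell]=0$.

In each case the rest conditions are the optimality conditions for the weights together with $\nabla\Phi=0$. The schemes are therefore exact. They are piecewise smooth, hence tame.

**Lower bounds for penalties and balls.** The multipliers $A,B$ depend only on the law, so their derivatives cancel in the definition of $\kappa$. This gives
$$\kappa_j=\frac{B}{w_j\phi''(w_j)}.$$

Any finite set of positive numbers occurs among the weights of some law in $\mathcal O$. To see this, choose a finitely supported law of $w>0$ with mean one that charges these numbers. For a ball, adjust its divergence to $\varrho$ by mixing with $\delta_1$ or with a positive mean-one law of large divergence. The latter exists because $\phi'(\infty)=\infty$. Then take $t=\lambda\phi'(w)$ for a penalty and $t=\phi'(w)$ for a ball.

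For a penalty with $r(\rho)=0$, Lemma B.3 now shows that $w\phi''(w)$ is constant. So $\phi$ is a multiple of $\phi_0$, and every other penalty has $r(\rho)\ge1$.

For a ball, $\kappa$ and $t\kappa$ are independent, so $r(\rho)\ge1$. If $r(\rho)=1$, then $1/\kappa_j$ is affine in $t_j$, and hence in $\phi'(w_j)$. This holds for every finite set of weights, so $w\phi''=a+b\phi'$ on $(0,\infty)$. Its solution is $\phi=a\phi_b$.

Thus every other ball has $r(\rho)\ge2$. Cressie–Read balls have flat rank at least $2$ by Lemma B.4. Theorem 4.1 now gives all the finite rows of the table.

**The Gini set.** Use the DRO clients of Lemma 3.1 with $t_{i+1}-t_i>2\lambda$. The penalty makes the maximizer in (2) unique and continuous in the losses and masses. We claim that at $x=0$ it is
$$w_i(p)=2(p_1+\dots+p_{i-1})+p_i.$$
This vector is feasible, since it consists of averages of the function $2u$ over consecutive intervals of $[0,1]$. It makes the constraint tight on every upper level set of the loss. The sequence $t_i-\lambda w_i$ is increasing, so summation by parts gives $\mathbb E[(t-\lambda w)(w'-w)]\le0$ for every feasible $w'$. This proves the claim.

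The map $p\mapsto w(p)$ is linear and invertible on $\mathbb R^N$, so the family has rank $N-1$. Theorem 4.1 gives $n\ge d+N-1$ for every $N$. ∎

## G Proof of Theorem 5.3

The worst-case weights are $(\ell-\tau)_+/\lambda$, where the threshold $\tau$ solves $\mathbb E(\ell-\tau)_+=\lambda$. By translating the losses, we may take the fixed model to be $x=0$.

**A perturbation invisible to the server.** Let $N=\lceil2n/d\rceil$, $\Delta=1/(2N+2)$, and $t_i=i\Delta$ for $0\le i\le N+1$. For $v\in\{\pm1\}^d$, let client $(i,v)$ hold the loss $t_i+v^\top x+\frac12\|x\|^2$. Two further *anchor* clients hold $\frac12\|x\|^2$ and $1+\frac12\|x\|^2$.

Let $\xi\in\mathbb R^{N\times d}$ have rows $\xi_1,\dots,\xi_N$, and put $\xi_i=0$ for all other indices. Define
$$\nu_i=\xi_{i-1}-2\xi_i+\xi_{i+1},\qquad \mu_\xi(i,v)=2^{-d}\langle\nu_i,v\rangle.$$
Then $\sum_v\mu_\xi(i,v)=0$ and $\sum_v\mu_\xi(i,v)\,v=\nu_i$. Cauchy–Schwarz and summation by parts give, for $1\le l\le N$,
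$$\sum_{i,v}|\mu_\xi(i,v)|\le\sum_i\|\nu_i\|\le4\sqrt N\|\xi\|_F,\qquad \sum_i(t_i-t_l)_+\nu_i=\Delta\,\xi_l. \tag{9}$$

Evaluate the uploads at $x=0$. The linear map $\xi\mapsto\sum_{i,v}\mu_\xi(i,v)M(i,v)$ has a kernel of dimension at least $Nd/2$. The orthogonal projector onto this kernel therefore has a diagonal entry at least $1/2$. Normalizing the corresponding column gives a kernel element with $\|\xi\|_F=1$ and $\xi_{l,j}\ge1/\sqrt2$ for some $l,j$.

Any assignment of total weight at most $\lambda$ to the clients $(i,v)$ can be completed by the anchors to an instance with threshold $t_l$. Indeed, these clients contribute at most $\lambda/2$ to $\mathbb E(\ell-t_l)_+$. The upper anchor then needs a weight in $[\lambda/2,2\lambda]$, and the lower anchor takes the positive remainder.

**Part 1.** Spread weight $\lambda$ uniformly over the clients $(i,v)$ and complete the instance as above. Its unique stationary point is $0$, so an exact scheme has a rest state there. Add a small multiple of $\mu_\xi$ to the weights. The average upload and the loss law at $0$ are unchanged. By (9) the gradient at $0$ becomes nonzero, which contradicts exactness.

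**Part 2, lower bound.** The positive and negative parts of $\mu_\xi$ have the same loss marginal, and each has mass at most $2\sqrt N$. Multiply them by $\lambda/(2\sqrt N)$ and complete each with the same anchor weights.

The two instances have equal average uploads. By (9), their gradients differ in coordinate $j$ by
$$\frac{\Delta\,\xi_{l,j}}{2\sqrt N}\ge\frac{N^{-3/2}}{12}.$$
This must be at most $2\delta$. Hence $n\ge\frac d2\big((24\delta)^{-2/3}-1\big)$.

**Part 2, upper bound.** For each $m\ge1$ we construct $O(4^m)$ functions on $[0,1]$ whose span approximates every hinge $(\cdot-\tau)_+$ uniformly within $\gamma=14\cdot8^{-m}$.

Let $\Lambda_{j,k}$ be the tent of height one on the $k$-th dyadic interval of length $2^{-j}$. Successive piecewise linear interpolation writes a hinge as an affine function plus $\sum_{j\ge0}c_j\Lambda_{j,k_j}$, with $|c_j|\le2^{-j}$. Only one tent occurs at each level, namely the one whose interval contains $\tau$.

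Include the affine functions and all tents with $j\le2m$. Discard the levels $j>3m$, at a cost of at most $8^{-m}$.

For $j=2m+i$ with $1\le i\le m$, choose a prime $q\in[2^{m-i/2},\,4\cdot2^{m-i/2}]$. Since $q^6\ge2^j$, we can assign distinct polynomials of degree at most five over $\mathbb F_q$ to the intervals of level $j$. Let $y_k\in\mathbb R^{q^2}$ be the indicator of the graph of the $k$-th polynomial, scaled to unit length. Then $0\le\langle y_k,y_l\rangle\le5/q$ for $k\ne l$.

Include the $q^2$ coordinates of $\sum_ky_k\Lambda_{j,k}$. The inner product of this vector function with $y_l$ is within $5/q$ of $\Lambda_{j,l}$, because the tents of one level have disjoint interiors. The total error is at most
$$8^{-m}\Big(1+5\sum_{i\ge1}2^{-i/2}\Big)\le\gamma.$$
The total number of functions is $O(4^m)$.

For each of these functions $F$, clients upload the local means of $F(\ell)$ and $F(\ell)\nabla\ell$. For every threshold $\tau'$, the server then knows $\mathbb E(\ell-\tau')_+$ and each coordinate of $\mathbb E[(\ell-\tau')_+\nabla\ell]$ within $\gamma$.

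It picks a $\hat\tau$ whose estimate of the first quantity is within $\gamma$ of $\lambda$. The true threshold $\tau$ qualifies, so such a choice exists. Since hinges are ordered,
$$\mathbb E\big|(\ell-\hat\tau)_+-(\ell-\tau)_+\big|=\big|\mathbb E(\ell-\hat\tau)_+-\lambda\big|\le2\gamma.$$
Each coordinate of $\nabla\Phi(x)$ is thus recovered within $3\gamma/\lambda$. Taking the least $m$ with $3\gamma/\lambda\le\delta$ gives $n=O\big(d(\lambda\delta)^{-2/3}\big)$. ∎
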